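# Mutual information, Euclidean distortion, and the optimality of the chi-square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical variables can be drawn as vectors whose scalar products are chi-square measures of dependence. We determine how closely a Euclidean picture can render mutual information instead. Consider all variables with at most $r$ categories on $n$ equally weighted individuals, with the information distance $H(J|K)+H(K|J)$. The smallest factor within which squared Euclidean distances can reproduce it is $(1-1/\sqrt2)\log_2\min(n,r^2)$, up to an additive term between $-2$ and $4$. The upper bound comes from an explicit dissimilarity whose leading term is a reweighted chi-square. When $r$ is a large power of two and $n\ge r^2$, this term is forced: on average over samples from an $r\times r$ table with uniform margins, every nearly optimal representation agrees with it up to a bounded error. Finally, if weights and numbers of categories are unrestricted, a symmetric matrix of order at least 3 with positive entries is a mutual information matrix as soon as any two off-diagonal entries of a row sum to at most its diagonal entry.

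## 1 Introduction and notations

Let $\Omega$ be a population of $n$ individuals, with positive weights summing to one. A categorical *variable* is a partition of $\Omega$. Crossing two variables $J$ and $K$ gives a contingency table with relative frequencies $f_{jk}$, margins $\rho^*_j$ and $\rho_k$, row profiles $w_{jk}:=f_{jk}/\rho^*_j$, column profiles $w^*_{kj}:=f_{jk}/\rho_k$ and independence quotients $q_{jk}:=f_{jk}/(\rho^*_j\rho_k)$. The two standard measures of dependence are

$$\phi^2:=\sum_{jk}\rho^*_j\rho_k\,(q_{jk}-1)^2\qquad\qquad I(J:K):=\sum_{jk}\rho^*_j\rho_k\;q_{jk}\log q_{jk}.$$

Here $\log$ is to base 2, and $H$ denotes entropy in bits. Sums weighted by $f_{jk}$ run over the non-empty cells. We write $\mathcal V(n,r)$ for the set of all variables with at most $r$ categories on $n$ equally weighted individuals, and we put

$$\kappa:=1-\frac1{\sqrt2}=0.2928\ldots$$

**Definition 1** The **cell cosines** and the **information distance** of a table are

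$$s_{jk}:=\frac{f_{jk}}{\sqrt{\rho^*_j\rho_k}}=\sqrt{w_{jk}\,w^*_{kj}}\qquad\qquad V_{JK}:=H(J|K)+H(K|J)=-\sum_{jk}f_{jk}\log s_{jk}^2 .\tag{1}$$

The quantity $V$ is a metric. It goes back to Shannon (1953), and is widely used in Classification under the name *variation of information* (Meilă 2007). If $O$ is the variable with a single category, then

$$I(J:K)=\tfrac12\,(V_{JO}+V_{KO}-V_{JK}).$$

Representing mutual information as a scalar product therefore amounts to representing $V$ as a squared Euclidean distance.

For the chi-square such a representation exists: $\phi^2$ is the scalar product of the centered projectors associated with $J$ and $K$ (Escoufier 1973, Saporta 1975). Bavaud (2002) sought to take Correspondence Analysis beyond the chi-square. He found a Euclidean dissimilarity between the rows of a table whose central inertia is twice the mutual information. He also singled out the chi-square, among his product dissimilarities, as the only one that is Euclidean and obeys Huygens' weak principle.

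His coordinates are built separately for each table. Can one configuration display the mutual informations of all the tables of a data set at once, as it does for $\phi^2$? It cannot do so exactly. Jakobsen (2014) gave four variables whose mutual information matrix is not positive semi-definite. Robertson (2026) characterized the convex functions of $q_{jk}$ for which this never happens. For the algorithmic counterpart of $V$, non-Euclidean behaviour is studied by Hutter (2025) and Hou (2026). These results concern exact representations. To our knowledge, the error of the best approximate representation has not been determined, nor has that representation been identified.

Our main result (theorem 2) is that the best factor on $\mathcal V(n,r)$ is $\kappa\log\min(n,r^2)$, up to a bounded additive term. Theorem 1 gives an explicit representation with this performance, led by a reweighted chi-square. Theorem 3 shows that, in the mean and on large tables with uniform margins, any equally good representation has the same leading term. The chi-square is thus singled out again, this time with no assumption on the form of the dissimilarity. Theorems 4 and 5 describe what happens when weights and categories are unrestricted.

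## 2 Main results

**Definition 2** A dissimilarity $D$ on a finite family of variables is **Euclidean** if there are vectors $x_J$ with $D_{JK}=\|x_J-x_K\|^2$. The **distortion** $\gamma(n,r)$ is the least $\gamma$ such that some Euclidean $D$ on $\mathcal V(n,r)$ satisfies $V\le D\le\gamma V$.

By Schoenberg (1935), $D$ is Euclidean iff $\sum_{JK}z_Jz_KD_{JK}\le0$ whenever $\sum_Jz_J=0$. Non-negative combinations and limits of Euclidean dissimilarities are therefore Euclidean.

**Definition 3** For $0\le t\le1$, with values at the endpoints given by continuity, let

$$\psi(t):=-\frac{(1-t)\log(1-t)}{t}=\frac1{\ln2}\sum_{p\ge1}\frac{1-t^p}{p(p+1)}.\tag{2}$$

The **reweighted chi-square dissimilarity** and the **extropic dissimilarity** are

$$D^{\rm rw}_{JK}:=\sum_{jk}f_{jk}\,(1-s_{jk})=1-\sum_{jk}(\rho^*_j\rho_k)^{3/2}\,q_{jk}^2\qquad\qquad D^{\rm ex}_{JK}:=\sum_{jk}f_{jk}\,\psi(s_{jk}^2).$$

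For an $r\times r$ table with uniform margins, $D^{\rm rw}=1-(1+\phi^2)/r$. The series (2) shows, term by term, that $\psi$ is decreasing and that

$$\psi(tt')\le\psi(t)+\psi(t')\qquad\qquad\psi(t^{3/2})\le\tfrac32\,\psi(t).\tag{3}$$

**Property 1** *$D^{\rm rw}$ and $D^{\rm ex}$ are Euclidean.*

*Proof:* For an individual $\omega$ in category $j$ of $J$, let $e_J(\omega)\in L^2(\Omega)$ be the indicator of that category divided by $\sqrt{\rho^*_j}$. It is a unit vector, and $\langle e_J(\omega),e_K(\omega)\rangle=s_{jk}$ when $\omega$ lies in cell $jk$.

For an integer $p\ge1$, the map $\omega\mapsto e_J(\omega)^{\otimes p}$ is a unit vector $x_J$ of $L^2(\Omega^{p+1})$, and

$$\tfrac12\|x_J-x_K\|^2=\sum_{jk}f_{jk}\,(1-s_{jk}^p).$$

The case $p=1$ is $D^{\rm rw}$. By (2), $D^{\rm ex}$ is a convergent non-negative combination of the cases $p=2,4,6,\dots$ □

The next property compares $H$ with the entropy of order $3/2$ of Havrda and Charvát (1967), and with the extropy of Lad, Sanfilippo and Agrò (2015). The second inequality is due to the latter authors. We prove both for completeness.

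**Property 2** *Every probability distribution $w$ satisfies*

$$\sum_kw_k\,(1-\sqrt{w_k})\le\kappa\,H(w)\qquad\qquad\sum_kw_k\,\psi(w_k)\le H(w).\tag{4}$$

*Proof:* Put $\tau(w):=1-\sum_kw_k^{3/2}$. Splitting a mass $t\le 1$ in proportions $(y,1-y)$ increases $\tau$ by $t^{3/2}\tau(y,1-y)$, and increases $H$ by $t\,H(y,1-y)$. It therefore suffices to prove $\tau\le\kappa H$ for two categories.

For $w=(\frac{1+x}2,\frac{1-x}2)$, one has $H=1-\sum_{i\ge1}a_ix^{2i}$ and $\tau/\kappa=1-\sum_{i\ge1}b_ix^{2i}$, where

$$a_i=\frac1{2i(2i-1)\ln2}>0\qquad\qquad b_i=\frac1{\sqrt2-1}\binom{3/2}{2i}>0.$$

Taking $x=1$ gives $\sum a_i=\sum b_i=1$. Moreover

$$\frac{b_{i+1}/a_{i+1}}{b_i/a_i}=\frac{(2i-\frac12)(2i-\frac32)}{2i\,(2i-1)}<1.$$

Hence there is an index $i_0$ with $b_i\ge a_i$ for $i\le i_0$ and $b_i\le a_i$ for $i>i_0$. It follows that

$$H-\tau/\kappa=\sum_i(b_i-a_i)(x^{2i}-x^{2i_0})\ge0.$$

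For the second inequality, write

$$\sum_kw_k\,\psi(w_k)=-\sum_k(1-w_k)\log(1-w_k)=-\sum_{l:\,w_l>0}w_l\log\prod_{k\ne l}(1-w_k),$$

and use $\prod_{k\ne l}(1-w_k)\ge1-\sum_{k\ne l}w_k=w_l$. □

**Theorem 1.** *Consider any family of variables, on a population with arbitrary weights, whose two-way tables all have at most $M$ non-empty cells. Then*

$$D^M:=(\log M+3)\,D^{\rm rw}+3\,D^{\rm ex}$$

*is Euclidean, and $V\le D^M\le(\kappa\log M+4)\,V$.*

*Proof:* $D^M$ is Euclidean by property 1. In each cell,

$$1-s_{jk}\le(1-\sqrt{w_{jk}})+(1-\sqrt{w^*_{kj}})\qquad\qquad\psi(s_{jk}^2)\le\psi(w_{jk})+\psi(w^*_{kj}).$$

Multiply by $f_{jk}$, sum, and apply (4) to every row profile and every column profile. This gives

$$D^{\rm rw}\le\kappa\,V\qquad\qquad D^{\rm ex}\le V.\tag{5}$$

The upper bound follows, since $3\kappa+3<4$.

For the lower bound, consider the residual table $g_{jk}:=f_{jk}(1-s_{jk})$, with margins $g_{j\bullet}$ and $g_{\bullet k}$ and total $\delta=D^{\rm rw}_{JK}$. If $\delta=0$, then $V_{JK}=0$ by (1). Otherwise, split (1) as

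$$V_{JK}=\sum_{jk}f_{jk}\,s_{jk}\log s_{jk}^{-2}+\sum_{jk}g_{jk}\log s_{jk}^{-2}.$$

The first sum is at most $3\delta$, because $s\ln(1/s)\le1-s$ and $2/\ln2<3$. Since $g_{jk}\le f_{jk}$, the second sum is at most

$$\sum_{jk}g_{jk}\log\frac{g_{j\bullet}\,g_{\bullet k}}{g_{jk}^2}+\sum_jg_{j\bullet}\log\frac{\rho^*_j}{g_{j\bullet}}+\sum_kg_{\bullet k}\log\frac{\rho_k}{g_{\bullet k}},\tag{6}$$

where terms of weight zero are omitted.

The first term of (6) is $\delta$ times the information distance of the table $g/\delta$. That distance is at most the joint entropy of the table, and hence at most $\log M$.

For the second term, fix a row $j$, and put $x:=g_{j\bullet}/\rho^*_j$ and $t:=\max_ks_{jk}^2$. As $w_{jk}\ge s_{jk}^2$, we have $1-x=\sum_kw_{jk}s_{jk}\ge t^{3/2}$. By (2), (3) and the monotonicity of $\psi$,

$$x\log\frac1x\le\psi(1-x)\le\psi(t^{3/2})\le\tfrac32\,\psi(t)\le\tfrac32\sum_kw_{jk}\,\psi(s_{jk}^2).$$

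Averaging with weights $\rho^*_j$ bounds the second term of (6) by $\frac32D^{\rm ex}_{JK}$. The third term has the same bound, by symmetry. Altogether $V_{JK}\le(\log M+3)\,\delta+3D^{\rm ex}_{JK}$. □

To show that theorem 1 is optimal up to its additive constant, we compare a local inertia, in the sense of Lebart (1969), with a global one. Such comparisons are a standard source of distortion bounds (Linial, London and Rabinovich 1995). The eigenvalues that appear are those of the bilinear forms scheme of Delsarte (1978).

**Definition 4** Let $m\ge1$ satisfy $2^m\le r$ and $4^m\le n$. Give the individuals independent uniform labels $c_\omega\in\mathbb F_2^m$, and independently draw $u$ uniformly from $\mathbb F_2^m\setminus\{0\}$. Let $J$ group the individuals by their label, and let $K$ group them by their label modulo $u$. Let $(J',K')$ be an independent copy of $(J,K)$. The **local** and **global means** of a dissimilarity $D$ on $\mathcal V(n,r)$ are

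$$\Lambda:=\mathbb E\,D_{JK}\qquad\qquad\Gamma:=\mathbb E\,D_{JK'}.$$

When $D$ is Euclidean, write $F(c):=x_J$ and $G(c,u):=x_K$, with inertias $\Delta_F:=\mathbb E\|F-\mathbb EF\|^2$ and $\Delta_G:=\mathbb E\|G-\mathbb EG\|^2$. Huygens' principles give

$$\mathbb E\,D_{JJ'}=2\Delta_F\qquad\mathbb E\,D_{KK'}=2\Delta_G\qquad\Gamma=\Delta_F+\Delta_G+\|\mathbb EF-\mathbb EG\|^2.\tag{7}$$

We use the Fourier expansion

$$F(c)=\sum_{\alpha\in(\mathbb F_2^m)^n}\hat F_\alpha\,(-1)^{\sum_\omega\alpha_\omega\cdot c_\omega}.$$

The *rank* of $\alpha$ is the dimension of the span of its $n$ components $\alpha_\omega$. Put $R:=\sum_{\operatorname{rank}\alpha\ge2}\|\hat F_\alpha\|^2$.

**Property 3** *Every Euclidean $D$ satisfies*

$$\Lambda\ge\kappa\,\Gamma+\frac R{2\sqrt2}.\tag{8}$$

*If moreover $V\le D\le\gamma V$, then*

$$\Lambda\le\gamma\qquad\Gamma\ge2m-3\qquad\Delta_F\ge m-1\qquad\Delta_G\ge m-2.\tag{9}$$

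*Proof:* We have $\Lambda=\Gamma-2C$, where $C:=\mathbb E\langle F-\mathbb EF,\,G-\mathbb EG\rangle$.

For fixed $u$, the function $G$ is unchanged when $u$ is added to any one label. Its Fourier coefficient at $\alpha$ therefore vanishes unless $\alpha_\omega\cdot u=0$ for all $\omega$. For $\alpha$ of rank $\ell$, this event has probability $(2^{m-\ell}-1)/(2^m-1)\le2^{-\ell}$. By Parseval's identity and the Cauchy-Schwarz inequality,

$$C^2\le\Delta_G\sum_{\alpha\ne0}2^{-\operatorname{rank}\alpha}\,\|\hat F_\alpha\|^2\le\tfrac12\,\Delta_G\,(\Delta_F-R/2).$$

Thus $2C\le(\Delta_F+\Delta_G-R/2)/\sqrt2\le(\Gamma-R/2)/\sqrt2$, which proves (8).

Each category of $K$ is a union of at most two categories of $J$. Hence $V_{JK}\le1$ and $\Lambda\le\gamma$.

Next, let $X$ and $Y$ be variables obtained from independent uniform labellings with $a$ and $b$ labels, where $ab\le n$. Their table $f$ satisfies

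$$\mathbb E\sum_{jk}f_{jk}^2\le\frac1n+\frac1{ab}\le\frac2{ab}.$$

Since $H(X,Y)\ge-\log\sum f_{jk}^2$, Jensen's inequality gives $\mathbb EH(X,Y)\ge\log(ab)-1$. Consequently

$$\mathbb E\,V_{XY}\ge2\,\mathbb EH(X,Y)-\log(ab)\ge\log(ab)-2.$$

Apply this to the pairs $(J,K')$, $(J,J')$ and $(K,K')$. With $D\ge V$ and (7), it yields the other three bounds in (9). □

**Theorem 2.** *For all $n,r\ge2$, with $M:=\min(n,r^2)$,*

$$\kappa\log M-2\;\le\;\gamma(n,r)\;\le\;\kappa\log M+4.$$

*Proof:* Tables from $\mathcal V(n,r)$ have at most $M$ non-empty cells, so theorem 1 gives the upper bound. The lower bound is trivial if $M<4$. Otherwise take $m:=\lfloor\frac12\log M\rfloor$ in definition 4. By property 3,

$$\gamma(n,r)\ge\kappa\,(2m-3)\ge\kappa\,(\log M-5),$$

and $5\kappa<2$. □

The term $R$ in (8) also constrains the shape of the nearly optimal representations.

**Theorem 3.** *Let $r\ge32$ be a power of two, and let $n\ge r^2$ and $\beta\ge0$. Let $D$ be any Euclidean dissimilarity on $\mathcal V(n,r)$ with*

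$$V\le D\le(\kappa\log r^2+\beta)\,V.$$

*Let $f$ be any $r\times r$ probability table with uniform margins, and let $\phi^2$ be its chi-square measure. Assign the $n$ individuals independently to cells according to $f$, and call $X$ and $Y$ the resulting row and column variables. Then*

$$\Big|\;\mathbb E\,D_{XY}-2\log r\,\Big(1-\frac{\phi^2}{r-1}\Big)\Big|\le31\,(\beta+1).$$

The ratio $\phi^2/(r-1)\in[0,1]$ is the square of Cramér's coefficient.

*Proof:* Use definition 4 with $2^m=r$. From (8) and (9),

$$R\le2\sqrt2\,(\beta+3\kappa)\le3(\beta+1)\qquad\qquad\Gamma\le2m+\beta/\kappa.$$

By (7) and (9), $m-1\le\Delta_F\le\Gamma-\Delta_G\le m+2+\beta/\kappa$. Hence

$$|2\Delta_F-2m|\le4+7\beta.\tag{10}$$

For $S\subseteq\Omega$, let $F_S$ be the sum of the Fourier terms of $F$ with $\{\omega:\alpha_\omega\ne0\}=S$. Equivalently,

$$F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\;\mathbb E\,[F\mid c_\omega,\ \omega\in S'].$$

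The function $F$ depends only on a partition. So $F$, and hence each $F_S$, is invariant under every permutation of the $r$ labels, applied to all individuals at once. It follows that $F_S=0$ when $|S|=1$. It also follows that, for some vector $v_S$,

$$F_S=v_S\,\big(\mathbf 1(c_\omega=c_{\omega'})-1/r\big)\qquad\text{when }S=\{\omega,\omega'\}.\tag{11}$$

We claim that the larger sets carry little inertia:

$$T:=\sum_{|S|\ge3}\mathbb E\|F_S\|^2\le2R\le6(\beta+1).\tag{12}$$

Fix $S$ with $|S|\ge3$. Exactly $r-1$ indices $\alpha$ with support $S$ have rank one. For each of them $\hat F_\alpha=\mathbb E\,[F_S\prod_{\omega\in S}\varepsilon(c_\omega)]$, where $\varepsilon$ is a function on the labels taking each of the values $\pm1$ exactly $r/2$ times.

By invariance, $\varepsilon$ may be replaced by a uniformly random function of this kind. Average over $\varepsilon$ and apply the Cauchy-Schwarz inequality in $c$. This gives

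$$\|\hat F_\alpha\|^2\le\mathbb E\|F_S\|^2\;\mathbb EZ^{|S|},\qquad\qquad Z:=\frac1r\sum_{y\in\mathbb F_2^m}\varepsilon(y)\,\varepsilon'(y),$$

where $\varepsilon'$ is an independent copy of $\varepsilon$.

The variable $Z$ is distributed as the mean of $r/2$ signs drawn without replacement from a balanced urn of $r$ signs. The expectation of a convex function of such a mean is at most its value under sampling with replacement (Hoeffding 1963, theorem 4). So $\mathbb EZ^4\le12/r^2$. Since $Z$ is symmetric and $|Z|\le1$, we get $\mathbb EZ^{|S|}\le12/r^2$ for all $|S|\ge3$. The terms of rank one therefore carry a fraction at most $12/r\le1/2$ of $\mathbb E\|F_S\|^2$. The remaining terms are counted in $R$, which proves (12).

Now let $c$ and $c'$ be the row and column labels of the sample drawn from $f$. Each of them is a uniform labelling. Components with different supports remain orthogonal, whether they are evaluated at $c$ or at $c'$: it suffices to integrate over an individual that belongs to only one of the two supports. Hence

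$$\mathbb E\,D_{XY}=\sum_S\mathbb E\|F_S(c)-F_S(c')\|^2.$$

For $|S|=2$, formula (11) and the identity $\sum f_{jk}^2=(1+\phi^2)/r^2$ give

$$\mathbb E\|F_S(c)-F_S(c')\|^2=2\|v_S\|^2\Big(\frac1r-\sum_{jk}f_{jk}^2\Big)=2\,\mathbb E\|F_S\|^2\,\Big(1-\frac{\phi^2}{r-1}\Big).$$

The larger sets contribute between $0$ and $4T$ in total. Therefore

$$0\le\mathbb E\,D_{XY}-2(\Delta_F-T)\Big(1-\frac{\phi^2}{r-1}\Big)\le4T.$$

By (10) and (12), the error in the statement is at most $4+7\beta+24(\beta+1)\le31(\beta+1)$. □

We now lift the restrictions on weights and categories.

**Definition 5** An $N\times N$ matrix $B$ is a **mutual information matrix** if there are variables $J_1,\dots,J_N$ on some finite weighted population with $B_{ab}=I(J_a:J_b)$ for all $a,b$. In particular $B_{aa}=H(J_a)$. A symmetric non-negative matrix of order $N\ge3$ is **two-term dominant** if

$$B_{ab}+B_{ab'}\le B_{aa}\qquad\text{for all distinct }a,b,b'.$$

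The construction below uses the classical device of involutions with a prescribed pattern of commutation and anticommutation. A closely related phenomenon is known in cryptography: with very large alphabets, an arbitrary pattern of disclosure of a secret can be realized at constant rate (Applebaum, Arkis, Raykov and Vasudevan 2017).

**Property 4** *If $B$ is two-term dominant and $\eta>0$, then the matrix with entries $B_{ab}+\eta$ is a mutual information matrix.*

*Proof:* For a graph $\mathcal G$ on $\{1,\dots,N\}$, let $B^{\mathcal G}$ be its adjacency matrix with diagonal entries replaced by $\min(2,\deg a)$. We first realize multiples of $B^{\mathcal G}$.

Take the vector space over $\mathbb F_3$ with basis $e_z$, $z\in\{0,1\}^N$. Define

$$\sigma_a\,e_z:=(-1)^{\sum_bz_b}\,e_{z^{(a)}},$$

where the sum runs over the $b<a$ not adjacent to $a$, and $z^{(a)}$ is $z$ with coordinate $a$ flipped. Then $\sigma_a^2=1$. For $a\neq b$, the maps $\sigma_a$ and $\sigma_b$ commute if $a$ and $b$ are adjacent, and anticommute otherwise.

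The fixed space $W_a$ of $\sigma_a$ has dimension $2^{N-1}$. If $a$ and $b$ are adjacent, then $\sigma_a$ and $\sigma_b$ generate a group of order four that permutes the coordinate axes freely, so $\dim(W_a\cap W_b)=2^{N-2}$. If they are not adjacent, a common fixed vector equals its opposite, so $W_a\cap W_b=0$.

Put $U_a:=W_a$ if $\deg a\ge2$, put $U_a:=W_a\cap W_b$ if $b$ is the only neighbour of $a$, and put $U_a:=0$ if $a$ is isolated. Then $\dim(U_a\cap U_b)=2^{N-2}B^{\mathcal G}_{ab}$ for all $a,b$.

Draw a uniformly random linear form, and let $J_a$ be its restriction to $U_a$. Since $H(J_a,J_b)=\dim(U_a+U_b)\log3$, we get $I(J_a:J_b)=\dim(U_a\cap U_b)\log3$. Independent repetitions realize $\lambda B^{\mathcal G}$ for arbitrarily large $\lambda$, with the same $\lambda$ for all graphs.

Now let $\mathcal G_t$ be the graph of the pairs $a\ne b$ with $B_{ab}>t$. The integral $\int_0^\infty B^{\mathcal G_t}dt$ is a finite sum $\sum_{i\ge1}\theta_iB^{(i)}$ of such graph matrices, with $\theta_i\ge0$. It agrees with $B$ off the diagonal. Its $a$-th diagonal entry is the sum of the two largest off-diagonal entries in row $a$ of $B$, which is at most $B_{aa}$.

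Let a selector $Q$ take the value $i\ge1$ with probability $\theta_i/\lambda$, and the value $0$ otherwise. For large $\lambda$ this is possible and $H(Q)\le\eta$. Let $Q'$ be an independent variable with entropy $\eta-H(Q)$. Let the $a$-th variable consist of $Q$, of $Q'$ and, when $Q=i\ge1$, of the $a$-th variable in an independent realization of $\lambda B^{(i)}$.

By the chain rule, the resulting mutual informations are $\eta+\sum_i\theta_iB^{(i)}_{ab}$, diagonal included. Appending independent private noise to each variable raises the diagonal to $B_{aa}+\eta$ and leaves the other entries unchanged. □

**Theorem 4.** *Let $B$ be a symmetric matrix of order $N\ge3$ with strictly positive entries. The following are equivalent:*

- *$B$ is two-term dominant;*
- *every symmetric $B'$ with the same diagonal as $B$ and with $0<B'_{ab}\le B_{ab}$ is a mutual information matrix.*

*Proof:* If $B$ is two-term dominant, so is $B'$. So is the matrix obtained from $B'$ by subtracting its smallest entry $\eta$ from all its entries. Property 4 then realizes $B'$.

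Conversely, the triangle inequality for $V$ reads $B'_{ab}+B'_{ab'}\le B'_{aa}+B'_{bb'}$. Let $B'_{bb'}=B'_{b'b}$ tend to $0$, and keep the other entries equal to those of $B$. □

**Theorem 5.** *Suppose that $D_{JK}=\Phi\big(H(J),H(K),I(J:K)\big)$ is a Euclidean dissimilarity on every family of variables on a finite weighted population. Then, for all $h,h'>0$, the function $t\mapsto\Phi(h,h',t)$ is constant on $0<t<\min(h,h')$.*

*Proof:* Let $0<t<t'\le\frac12(t+\min(h,h'))$. Form one group of $2\ell$ variables of entropy $h$ and another of $2\ell$ variables of entropy $h'$. Give each variable a sign $z_a=\pm1$, with $\ell$ signs of each kind in each group.

Prescribe mutual information $t'$ for pairs with equal signs in different groups, and $t$ for all other pairs. Property 4, with $\eta=t$, provides such variables. Apply Schoenberg's criterion to $z$, and then to $z$ with the signs of the second group reversed. This gives

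$$4\ell^2\,\big|\Phi(h,h',t')-\Phi(h,h',t)\big|\le2\ell\,\big(\Phi(h,h,t)+\Phi(h',h',t)\big).$$

Letting $\ell\to\infty$ gives $\Phi(h,h',t')=\Phi(h,h',t)$. The function is thus locally constant on the interval, and hence constant. □

## 3 Examples and comments

**a)** The constant $\kappa$ comes from the simplest refinement. If $K$ splits every category of $J$ into two equal halves, then $V_{JK}=1$, all non-empty cells have cosine $1/\sqrt2$, and $D^{\rm rw}_{JK}=\kappa$. By (5), no table has a larger ratio $D^{\rm rw}/V$.

**b)** Taking $r=n$ in theorem 2 covers all clusterings of $n$ objects. In the usual language of metric embeddings, the square root of the variation of information has least Euclidean distortion $\sqrt{\kappa\log n}+o(1)$. For $n\ge r^2$, the theorem reads $\gamma(n,r)=(2-\sqrt2)\log r+O(1)$, uniformly in $n$.

**c)** The extropic term handles rare categories. Between the constant variable and a binary variable with a category of weight $\epsilon\to0$, one has $V\sim\epsilon\log(1/\epsilon)$ but $D^{\rm rw}\sim3\epsilon/2$.

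**d)** For few categories, other coefficients do better than those of theorem 1. For variables with at most $r\ge2$ categories and arbitrary weights,

$$V\;\le\;2\log(r-1)\,D^{\rm rw}+2D^{\rm ex}\;\le\;\big((2-\sqrt2)\log(r-1)+2\big)\,V.$$

The right inequality follows from (5). For the left one, take a profile $w$ and put $e:=1-\max_kw_k$. Fano's inequality gives $H(w)\le H(e,1-e)+e\log(r-1)$. Here $e\le\sum_kw_k(1-w_k)$. Also $H(e,1-e)\le\sum_kw_k\psi(w_k)$, because $t\psi(t)$ is concave and vanishes at $0$, and so is subadditive. It remains to average over rows and over columns, using

$$w_{jk}+w^*_{kj}\ge2s_{jk}\qquad\qquad\psi(w_{jk})+\psi(w^*_{kj})\le2\psi(s_{jk}^2).$$

In particular, any number of binary variables can be represented within a factor 2, and variables with ten categories within a factor less than 4.

**e)** The Jaccard index $t_{jk}:=f_{jk}/(\rho^*_j+\rho_k-f_{jk})$ gives a city-block representation on $\mathcal V(n,r)$, namely

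$$D^{\rm Jac}:=(\log M+3)\sum_{jk}f_{jk}(1-t_{jk})+6\sum_{jk}f_{jk}\,\psi(t_{jk}),\qquad M=\min(n,r^2).$$

Indeed, $t_{jk}^p$ is the probability that categories $j$ and $k$ have the same first member in each of $p$ independent random orderings of $\Omega$ (Broder 1997). So $\sum f_{jk}(1-t_{jk}^p)$ is an average of $\{0,1\}$-valued pseudometrics, and by (2) $D^{\rm Jac}$ is a city-block distance.

One checks that $s_{jk}^2\le t_{jk}\le s_{jk}$. The second inequality and (3) give $D^{\rm Jac}\ge D^M\ge V$. The first gives $1-t_{jk}\le(1-w_{jk})+(1-w^*_{kj})$ and $\psi(t_{jk})\le\psi(s_{jk}^2)$. Moreover $1-\sum w_k^2\le H(w)/2$, by the splitting argument of property 2 and the two-category bound $H\ge1-x^2$. Hence $D^{\rm Jac}\le(\frac12\log M+8)V$.

City-block distances are Euclidean in the sense of definition 2. The least city-block distortion of $V$ therefore lies between $\kappa\log M-2$ and $\frac12\log M+8$. We do not know its exact leading constant.

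**f)** Because of its constants, theorem 3 is an asymptotic statement. It shows what an optimal picture must lose. Consider an $r\times r$ table made of $\sqrt r$ equal uniform diagonal blocks, with $r$ a power of four. Its two variables share half of their information, yet $\phi^2/(r-1)=1/(\sqrt r+1)$. To leading order, a nearly optimal representation places samples from this table as far apart, on average, as samples from independent variables.

**g)** Every dissimilarity $D$ on $N\ge3$ objects with off-diagonal values in $[1,2]$ is exactly an information distance. To see this, apply property 4 with $B_{aa}=1$ and $B_{ab}=1-D_{ab}/2$. In particular, information distances can rank the pairs of variables in any order. The variables in this construction have very many categories.

## 4 Conclusion

The information distance between categorical variables can be displayed in Euclidean space at a logarithmic cost, and theorem 2 determines this cost up to an additive constant. For Visualization and Classification, three points follow:

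- The dissimilarities of theorem 1 and section 3.d are computed cell by cell from each two-way table. They can be used in scaling and inertia-based clustering, with a guarantee that does not depend on the number of variables.
- No power of the information distance, and none of its usual normalizations by entropies, is Euclidean for all families of variables (theorem 5).
- On large tables with uniform margins, the best Euclidean approximation of the information distance is, in the mean and to leading order, given by the chi-square (theorem 3).
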